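Claude

*Autonomous unpublished manuscript*

Article

# Acceleration or Exponential Divergence: A Sharp Step-Size Threshold for Constant-Weight Multistage Forward–Backward Algorithms with Nesterov Momentum

**Abstract:** Many algorithms for minimizing the sum of two convex functions apply Nesterov's extrapolation to a Mann, Ishikawa or longer averaging scheme built from the forward–backward operator. We prove that every such scheme with constant weights has a critical value $\ell_*\in[0,\infty)$ of $cL$, where $c$ is the constant step size and $L$ is the Lipschitz constant of the gradient. Suppose that untruncated FISTA momentum is used. If $cL<\ell_*$, then on every solvable problem in a Hilbert space the objective error at the forward–backward points is $O(1/k^2)$, and the iterates converge weakly. If $cL>\ell_*$, the iterates diverge exponentially on some solvable finite-dimensional problem. The number $\ell_*$ is the infimum of the values of $cL$ at which the method with momentum one has a cycle. The case $cL=\ell_*$ is not decided. As applications, we show that $\ell_*\ge1$ for a large explicit family, which includes the three-stage scheme of Hanjing, Bussaban and Suantai without its viscosity term. We also show that every scheme with at least two distinct stages has $\ell_*=0$ after sufficiently strong under-relaxation.

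**Keywords:** Hilbert space; forward–backward algorithm; inertial technique; Mann–Ishikawa iteration; Nesterov acceleration

**MSC:** 47J25; 65K05; 90C25; 93D09

## 1. Introduction

Deblurring an image, or training a sparse classifier, often leads to the LASSO problem [1], in which a least-squares term is added to an $l_1$ penalty. It is an instance of the model

$$\min_{x\in\mathcal H}\ \Phi(x):=\phi_1(x)+\phi_2(x).\tag{1}$$

Here $\mathcal H$ is a real Hilbert space, $\phi_1$ is convex with an $L$-Lipschitz gradient, and $\phi_2$ is proper, convex and lower semicontinuous. We always assume that the solution set $\Omega$ is nonempty. For $c>0$, it is the fixed point set of the forward–backward operator [2]

$$T=prox_{c\phi_2}(I-c\nabla\phi_1).$$

Following Nesterov [3], Beck and Teboulle [4] introduced FISTA,

$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=Tw_k,$$

with $\theta_k\approx1-3/k$, and obtained the rate $O(1/k^2)$ for $cL\le1$. Weak convergence of the iterates was proved in [5] for a modified momentum, and in [6,7] for the critical one. Strong convergence can fail [8].

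A large literature replaces $T$ by a multistage fixed point iteration; see, for example, [9]. In 2022, Hanjing, Bussaban and Suantai [10] used

$$\begin{cases}z=(1-\lambda)w+\lambda Tw,\\ y=(1-\sigma)Tw+\sigma Tz,\\ Sw=\beta Tz+(1-\beta)Ty,\end{cases}\tag{2}$$

with variable weights and an additional viscosity term. They proved strong convergence, without a rate, after truncating the momentum so that $\theta_k\|x_k-x_{k-1}\|$ stays below a prescribed null sequence. Their experiments use FISTA's momentum and the truncation level $10^{15}/k^2$. The convergence proof therefore treats the momentum as a small error, while the experiments allow it to act fully. This raises the question of which multistage schemes are accelerated by untruncated momentum, and what happens to the others.

Sufficient conditions are known for particular methods, such as outer Nesterov momentum around several gradient steps [11]. General tools come from multiplier theory [12–14] and convex interpolation [15]. Goujaud, Dieuleveut and Taylor [16] proposed searching for cycles in order to disprove convergence.

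The closest result is the spectral closure theorem of Pasechnyuk-Vilensky and Takáč [17], which extends earlier work on the heavy-ball and Nesterov methods. It determines worst-case linear rates by a duality between multipliers and spiral orbits. It concerns stationary methods with one gradient per iteration, applied to smooth strongly convex functions. We borrow the use of separation and self-similar orbits from this line of work, and a homotopy argument from [13].

In this paper, we answer the question for all constant-weight Mann–Ishikawa schemes, apart from one critical step size per scheme. Below that step size the method has Nesterov's rate. Above it the method can diverge exponentially. Thus there is no interval of step sizes on which the method always converges but loses acceleration. The proof has two new ingredients. First, the splitting into two functions forces every multiplier to be nondegenerate (Lemma 9). Second, a multiplier for the method with momentum one yields the rate $1/k^2$ for vanishing damping, without strong convexity (Lemma 11).

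Section 2 fixes the notation and collects lemmas. Section 3 proves the threshold theorem. Section 4 applies it to concrete schemes, and Section 5 concludes.

## 2. Preliminaries

We use the following conventions.

- $f=c\phi_1$, $h=c\phi_2$, $F=f+h$ and $\ell=cL$, so that $T=prox_h(I-\nabla f)$.
- A problem is *normalized* if $f,h\ge0$ and $f(0)=h(0)=0$. We can always arrange this by moving a chosen solution to the origin, transferring a linear term between $f$ and $h$, and subtracting constants.
- For sequences indexed by $\mathbb Z$, $(Zy)_k=y_{k-1}$ and $\Delta=I-Z$. Inner products and norms of square-summable sequences are summed over time.
- $C$ denotes a positive constant that may change from line to line.

**Lemma 1** ([18]). *A function $f$ is convex with an $\ell$-Lipschitz gradient if and only if $f(u)=\min_q\{\varphi(q)+\frac\ell2\|u-q\|^2\}$ for a proper, convex, lower semicontinuous $\varphi$. In that case, $g=\nabla f(u)$ if and only if $g\in\partial\varphi(u-g/\ell)$, and then $f(u)=\varphi(u-g/\ell)+\|g\|^2/(2\ell)$. The subgradient inequality for $\varphi$ reads*

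$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\tfrac1{2\ell}\|\nabla f(v)-\nabla f(u)\|^2.$$

We write $\varphi_1$ for this function $\varphi$, and put $\varphi_2=h$.

**Lemma 2** (cf. [15]). *Suppose that a family of triples $(q_a,v_a,\psi_a)\in\mathcal H\times\mathcal H\times\mathbb R$ satisfies*

$$\psi_{a'}-\psi_a+\langle v_a,q_a-q_{a'}\rangle\ge0\quad\text{for all }a,a'.\tag{3}$$

*Then $\varphi=\sup_a\{\psi_a+\langle v_a,\cdot-q_a\rangle\}$ is proper, convex and lower semicontinuous, and $v_a\in\partial\varphi(q_a)$.*

We call the left side of (3) a *slack*. Slacks add under orthogonal sums of data.

The next inequality is the sum of the descent lemma, the inequality in Lemma 1, and the subgradient inequality for $h$.

**Lemma 3** (cf. [4]). *If $p=Tu$ and $G=u-p$, then for every $v$,*

$$F(p)+\tfrac1{2\ell}\|\nabla f(u)-\nabla f(v)\|^2\le F(v)+\langle G,p-v\rangle+\tfrac\ell2\|G\|^2.$$

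**Lemma 4.** *For square-summable sequences $y,z$ and $n\in\mathbb Z$,*

$$|\langle y,z-Z^nz\rangle-n\langle y,\Delta z\rangle|\le n^2\min\{\|y\|\|\Delta^2z\|,\ \|\Delta y\|\|\Delta z\|\}.$$

**Proof.** The operator $I-Z^n-n\Delta$ is $\Delta^2$ times a Laurent polynomial in $Z$ whose coefficients have absolute sum $n(n-1)/2$. ∎

An *$s$-stage scheme* is given by a strictly lower triangular real matrix $A=(a_{ij})$ and a vector $b\in\mathbb R^s$. It maps $w$ to $Sw$ by

$$u^i=w-\sum_{j<i}a_{ij}G^j,\qquad p^i=Tu^i,\qquad G^i=u^i-p^i,\qquad Sw=w-\bar G,\tag{4}$$

where $\bar G=\sum_ib_iG^i$. Put $B=\sum_ib_i$. The scheme is *admissible* if

- all $b_i$ are positive;
- the rows of $A$ are distinct;
- $b^\top(I+A)^{-1}\mathbf 1\notin\{0,4/3\}$.

In a *Mann–Ishikawa scheme*, each $u^i$ is a fixed convex combination of $w,Tu^1,\dots,Tu^{i-1}$. The output $Sw$ is a fixed convex combination of $w,Tu^1,\dots,Tu^s$, other than $w$ itself.

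Every such scheme is admissible after identical stages are merged and unused stages are deleted. Indeed, let $W$ and $\pi$ contain the weights of the $Tu^j$ in the stages and in the output, respectively. Then

$$I+A=(I-W)^{-1},\qquad A=W(I+A),\qquad b^\top=\pi^\top(I+A).$$

The first two conditions follow, and $b^\top(I+A)^{-1}\mathbf 1=\pi^\top\mathbf 1\in(0,1]$.

## 3. Main Results

Throughout this section, we assume the following.

- $S$ is an admissible scheme.
- $\theta_k=(t_{k-1}-1)/t_k$, where $t_0\ge1$ and, for some $\kappa>0$ and all $k\ge1$,

$$t_k-t_{k-1}\ge\kappa,\qquad t_k^2-t_k\le t_{k-1}^2,\qquad |t_{k+1}-2t_k+t_{k-1}|\le1/t_k.\tag{5}$$

Condition (5) holds for $t_k=1+k/a$ with $a\ge2$. It also holds for FISTA's rule $t_k^2-t_k=t_{k-1}^2$, whose increments lie in $[\frac12,\frac12+\frac1{2t_k}]$. It implies $t_k-t_{k-1}\le1$ and $0<1-\theta_k\le2/t_k$.

---

**Algorithm 1:** Multistage inertial forward–backward method.

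**Initialization:** Choose $x_0,x_1\in\mathcal H$.

**Step 1.** For $k\ge1$, set $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** Compute $u_k^i,p_k^i,G_k^i$ from (4) with $w=w_k$, and set $x_{k+1}=Sw_k$.

---

A *cycle* is a periodic solution of $x_{k+1}=S(2x_k-x_{k-1})$ for which some $2x_k-x_{k-1}$ lies outside $\Omega$. Define

$$\ell_*=\inf\{\ell>0:\ \text{some problem (1) with }cL=\ell\text{ has a cycle}\}.$$

This number depends only on $(A,b)$, and it is finite. Indeed, for $h=0$ and $f(x)=ax^2/2$, the map $S$ is multiplication by a polynomial $1-Ba+O(a^2)$. This polynomial takes the value $1$ or $-1/3$ at some $a>0$, which gives a cycle of period one or two.

**Theorem 5.**

*(i) Let $cL<\ell_*$. For every problem (1), every $x^*\in\Omega$ and $R=\|x_0-x^*\|+\|x_1-x^*\|$, Algorithm 1 satisfies*

$$\Phi(p_k^i)-\min\Phi\le\frac{CR^2}{ck^2},\qquad\|x_{k+1}-x_k\|\le\frac{CR}k,\qquad\sum_kk^2\|w_k-Tw_k\|^2\le CR^2.$$

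*The constant depends only on the scheme, $cL$, $\kappa$ and $t_0$. Moreover, $\{x_k\}$ converges weakly to a point of $\Omega$.*

*(ii) Let $cL>\ell_*$. There are a finite-dimensional problem (1), a starting point $x_0=x_1$ and $\varrho>1$ such that $\|x_k\|\ge\varrho^k$ for all large $k$.*

If $Sw$ is a convex combination of the $p^i$, as in (2), the first bound in (i) also holds for $\Phi(x_{k+1})$.

We prepare the proof with some definitions. To stage data $(u^i,G^i,g^i)$, attach the points and slopes

$$q^{1,i}=u^i-g^i/\ell,\quad v^{1,i}=g^i,\qquad q^{2,i}=u^i-G^i,\quad v^{2,i}=G^i-g^i.\tag{6}$$

By Lemma 1, the relations $g^i=\nabla f(u^i)$ and $G^i=u^i-Tu^i$ hold exactly when $v^{r,i}\in\partial\varphi_r(q^{r,i})$ for $r=1,2$.

A *pulse* is a family of square-summable, Hilbert-space-valued sequences $x,G^i,g^i$ satisfying

$$\bar G_k=2x_k-x_{k-1}-x_{k+1}\qquad(k\in\mathbb Z).\tag{7}$$

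No objective function is involved. For a pulse, put $w=2x-Zx$ and $u^i=w-\sum_ja_{ij}G^j$, use (6), and define

$$Q^r_{ij}(n)=\langle v^{r,i},q^{r,i}-Z^nq^{r,j}\rangle,\qquad Q^r_{ij}(\infty)=\langle v^{r,i},q^{r,i}\rangle.$$

A pulse is *strict* if it is finitely supported, takes values in a finite-dimensional space, and there are numbers $\psi_i^r$ with

$$Q^r_{ij}(n)+\psi_j^r-\psi_i^r>0\quad\text{for all }r,i,j\text{ and }n\in\mathbb Z\cup\{\infty\}\text{ with }(j,n)\ne(i,0).\tag{8}$$

A *certificate* with margin $\mu\ge0$ is a family of weights $m^r_{ij}(n)\ge0$, $n\in\mathbb Z$, such that $\sum(1+n^2)m^r_{ij}(n)<\infty$,

$$\sum_{j,n}m^r_{ij}(n)=\sum_{j,n}m^r_{ji}(n),\qquad\sum_{j,n}n\,m^r_{ij}(n)=b_i\qquad\text{for all }r,i,\tag{9}$$

and

$$\mathcal Q:=\sum m^r_{ij}(n)Q^r_{ij}(n)\le-\mu\|G\|^2\quad\text{for every pulse}.\tag{10}$$

Here $\|G\|^2=\sum_i\|G^i\|^2$. We call the first identity in (9) *balance*. It makes all terms of the form $\psi_j^r-\psi_i^r$ cancel in weighted sums.

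**Lemma 6.** *For all large $k_0$ and every $k_1\ge k_0$, there is a run of Algorithm 1 with $x_0=x_1$, on a normalized problem in $\mathbb R^s$, with the following properties for $k_0\le k\le k_1$.*

*(a) Each triple $(q_k^{r,i},v_k^{r,i},\varphi_r(q_k^{r,i}))$ has positive slack, in both directions, with $(0,0,0)$ and with every other triple having the same $r$ and time at most $k_1$.*

*(b) The vectors $G_k^1,\dots,G_k^s$ are linearly independent. With suitable values, the pairs $(p_k^i,G_k^i)$ satisfy (3) strictly for distinct indices.*

**Proof.** Start with $f=h=\frac a2\|\cdot\|^2$ and $x_0=x_1=e/a$, where $\|e\|=1$ and $0<2a<\min\{1,\ell\}$. As $a\to0$, on any finite horizon, $G_k^i\to2e$ and $x_k-x_{k-1}\to-\alpha_ke$. Here $\alpha_1=0$ and $\alpha_{k+1}=\theta_k\alpha_k+2B$. Also $w_{k+1}-w_k\to-\alpha_{k+2}e$.

Since $\theta_k\to1$, we have $\alpha_k\to\infty$. So for large $k_0$ and small $a$, the stage points at a time in $[k_0,k_1]$ differ from $0$ and from those at all other times up to $k_1$.

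Now visit the stages at times $k_0,\dots,k_1$ in order. If $G_k^1,\dots,G_k^{i-1}$ are independent, then $u_k^i$ is a new point, because the rows of $A$ are distinct. Add to $f$ a $C^2$-small bump near this point so that $G_k^i$ becomes independent of its predecessors. Choose its support away from $0$ and from all earlier points. Small bumps preserve the separations already obtained, and keep the Hessian of $f$ between $a/2$ and $2a$.

The maps $\nabla f$ and $T$ are injective, $h$ is strictly convex, and Lemma 1 applies with $2a<\ell$. This gives (a). Finally, $I-T$ is the gradient of a strictly convex function and has Lipschitz constant less than one. Lemma 1, with constant one, gives (b). ∎

**Lemma 7.** *If a strict pulse exists at $\ell$, then a cycle exists at $\ell$, and the conclusion of Theorem 5(ii) holds at $\ell$.*

**Proof.** By (8) with $n=\infty$, we may add a constant to each $\psi^r$ so that

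$$0<\psi_i^r<Q_{ii}^r(\infty).\tag{11}$$

Choose an interval of $N$ integers containing the support of the pulse and its neighbors. For $P>2N$, periodize the pulse with period $P$ and set $\hat x_k=(x_{k+1},\dots,x_{k+P})$. Define the other hatted sequences in the same way.

For $|n|\le P/2$, we have $\langle\hat v_k^{r,i},\hat q_{k-n}^{r,j}\rangle=\langle v^{r,i},Z^nq^{r,j}\rangle$. Hence the triples $(\hat q_k^{r,i},\hat v_k^{r,i},\psi_i^r)$ and $(0,0,0)$ satisfy (3). Lemmas 1 and 2 give a normalized problem with periodic orbit $\hat x$. We have $G\ne0$, since otherwise $x=0$ and $Q^1_{ii}(\infty)\le0$. The orbit is therefore a cycle, and in particular $x\ne0$.

Next, take $\varrho>1$. For $k>k_0$, use the positions, residuals and gradients

$$\varrho^k(\hat x_k,\hat G_k,\hat g_k),$$

with values $\varrho^{2k}\psi_i^r$. For $k\le k_0$, use zeros. At each time, add a common vector to the $s$ residuals so that $x_{k+1}=w_k-\bar G_k$ holds with the actual momentum $\theta_k$. This correction vanishes for $k<k_0$. For $k\ge k_0+2$, its norm is at most $C(\varrho-1+1-\theta_k)\varrho^k$, with $C$ independent of $P$.

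Choose $\varrho$ close to $1$, then $k_0$ large, and then $P$ large. For times $k,l\ge k_0+2$, there are three cases.

- If $|k-l|\le N$, inequality (3) follows from (8) by continuity.
- If $N<|k-l|<P-N$, the vectors at the two times are orthogonal, and (3) follows from (11).
- If $|k-l|\ge P-N$, the cross term is at most $C\varrho^{N-P}\varrho^{2\max\{k,l\}}$, and the positive terms supplied by (11) dominate it.

By (11), each of these triples is also compatible with the zero triple. If its time exceeds some $k_1$, it is compatible with the triples at times $k_0$ and $k_0+1$ as well.

Only finitely many inequalities can still fail. Each involves time $k_0$ or $k_0+1$, together with the zero triple or a time at most $k_1$. Take the orthogonal sum with a large multiple of the run in Lemma 6. Then all inequalities (3) hold. Lemmas 1 and 2 produce a finite-dimensional normalized problem on which these data are a run with $x_0=x_1$. This run grows exponentially. ∎

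**Lemma 8.** *If no strict pulse exists at $\ell$, there is a certificate at $\ell$ with margin $0$ and $\sum n^2m^r_{ij}(n)\le4B$.*

**Proof.** Compactify $\mathbb Z$ by the point $\infty$, so that the index set in (8) is compact. For finitely supported, finite-dimensional pulses and arbitrary $\psi$, the left sides of (8) are continuous functions on this set. They form a convex cone, by orthogonal sums.

This cone misses the open cone of positive functions. The Hahn–Banach and Riesz theorems give a nonzero finite measure $m\ge0$ whose integral is nonpositive on it. Since $\psi$ is arbitrary, $m$ is balanced.

To find its moments, let $\chi\ne0$ be smooth and compactly supported. Take $x_k$ proportional to $\chi(k/N)$, normalized so that $y=(2I-Z-Z^{-1})x$ has norm one. Put $d=\Delta x$. As $N\to\infty$, we have $\|d\|\to\infty$ and $\|\Delta y\|\to0$. The slopes

$$v^{r,i}=\frac y{2B}+\lambda_{r,i}\frac d{\|d\|^2},\qquad\sum_{r,i}b_i\lambda_{r,i}=0,$$

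define a pulse. Its points are $q^{r,i}=w-\alpha_{r,i}y+o(1)$, for constants $\alpha_{r,i}$.

Set $\beta(n)=\frac12\|d-Z^nd\|^2$ and $\beta(\infty)=\|d\|^2$. Then $\beta(n)\le n^2/2$ and $\beta(n)\to n^2/2$. Since $\sqrt\beta$ is subadditive,

$$\langle y,w-Z^nw\rangle=2\beta(n)+\tfrac12-\beta(n+1)\ge\tfrac12\beta(n)-1.$$

The same bound holds at $n=\infty$, with $Z^\infty=0$. Taking all $\lambda_{r,i}=0$, Fatou's lemma shows that $m$ has no mass at infinity and has a finite second moment. Dominated convergence and balance now give

$$\frac1{2B}\sum m^r_{ij}(n)\Big(\frac{n^2}2-n\Big)+\sum_{r,i}\lambda_{r,i}\sum_{j,n}n\,m^r_{ij}(n)\le0.$$

The $\lambda_{r,i}$ range over a hyperplane. Hence, for some $\alpha\ge0$,

$$\sum_{j,n}n\,m^r_{ij}(n)=\alpha b_i,\qquad\sum n^2m^r_{ij}(n)\le4B\alpha.$$

Suppose that $\alpha=0$, so that $m$ is supported on $n=0$. Take the vectors $G_*^i,g_*^i$ from one step of the run in Lemma 6. The pulse $(x\bar G_*,\,yG_*^i,\,yg_*^i)$ satisfies (8) for $n=0$, which is a contradiction. Thus $\alpha>0$, and we divide $m$ by $\alpha$. Finally, (10) extends to all pulses by taking coordinates and by density. ∎

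Inequality (10) also holds for time averages of periodic or purely oscillating solutions of (7). To see this, truncate the solution to $[-N,N]$, and repair (7) near the endpoints by adding a common vector to the $G^i$. Then divide by $2N$ and use dominated convergence.

**Lemma 9.** *If a certificate exists at $\ell'$, then at every $\ell<\ell'$ there is a certificate with positive margin, and there is no cycle.*

**Proof.** *Step 1: connectivity.* Join $(i,k)$ and $(j,k-n)$ whenever $m^1_{ij}(n)>0$. We show that this graph on $\{1,\dots,s\}\times\mathbb Z$ is connected.

For $\omega\in\mathbb R/2\pi\mathbb Z$, define matrices by

$$(M_r(\omega)q)_i=\sum_{j,n}m^r_{ij}(n)(q_i-e^{-\mathrm in\omega}q_j).$$

By balance, $\operatorname{Re}\xi^*M_r\xi=\frac12\sum m^r_{ij}(n)|\xi_i-e^{-\mathrm in\omega}\xi_j|^2$. Thus $\ker M_r=\ker M_r^*$ consists of the vectors for which every term of this sum vanishes. By (9),

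$$(M_r'(\omega)q)_i=\mathrm ib_iq_i\quad\text{for }q\in\ker M_r(\omega).\tag{12}$$

Let $X_\omega$ be the $s$-dimensional space of $(x,G)\in\mathbb C\times\mathbb C^s$ with $b^\top G=(2-2\cos\omega)x$. Put $u=(2-e^{-\mathrm i\omega})x\mathbf 1-AG$. The averaged form of (10) says that, for $(x,G)\in X_\omega$ and $g\in\mathbb C^s$,

$$\Psi:=\operatorname{Re}\big[g^*M_1(u-g/\ell')+(G-g)^*M_2(u-G)\big]\le0.\tag{13}$$

The map $(x,G)\mapsto u-G$ is a bijection from $X_\omega$ to $\mathbb C^s$. Otherwise,

$$b^\top(I+A)^{-1}\mathbf 1\,(2-e^{-\mathrm i\omega})=2-2\cos\omega,$$

which forces $b^\top(I+A)^{-1}\mathbf 1\in\{0,4/3\}$. For $\xi\in\ker M_1$, the function $\Psi$ is affine when $g$ moves along $\mathbb C\xi$. Since $\Psi$ is bounded above, $\xi^*M_2(u-G)=0$ on $X_\omega$. Therefore $\ker M_1\subset\ker M_2$.

The graph has finitely many components. Indeed, suppose that all closed walks in one component of its projection to $\{1,\dots,s\}$ had total lag zero. Then $n=n_i-n_j$ on the edges of that component, for suitable integers $n_i$. By (9), the sum of its $b_i$ would vanish, which is impossible.

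The time shift permutes the components. If there are at least two, diagonalize this permutation on the functions that are constant on components. We obtain $0\ne\xi\in\ker M_1(\omega_0)$ with either $\omega_0\ne0$, or $\omega_0=0$ and $b^\top\xi=0$. In both cases, there is a smooth $x(\omega)$ with $(x(\omega),\xi)\in X_\omega$ near $\omega_0$. Let $u$ be the corresponding vector at $\omega_0$.

At $g=G=\xi$, we have $\Psi=0$. Varying $g=G$ within $X_{\omega_0}$ shows that $G'^*M_1u=0$ for all $(x',G')\in X_{\omega_0}$. If $\omega_0=0$, we also have $\mathbf 1^*M_1=0$. In both cases, $M_1u=0$.

Now take $G=\xi$ and $g=\zeta\xi$, with $\zeta\in\mathbb C$. Then $\Psi(\omega_0)=0$, so (13) forces $\Psi'(\omega_0)=0$. But (12) gives

$$\Psi'(\omega_0)=\operatorname{Re}\Big[\mathrm i\sum_ib_i\big(\bar\xi_iu_i+\bar\zeta|\xi_i|^2\big)\Big],$$

which cannot vanish for all $\zeta$. This proves connectivity.

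*Step 2: a positive margin.* Put

$$\mathcal M(v,q)=\sum m^1_{ij}(n)\langle v^i,q^i-Z^nq^j\rangle,\qquad\mathcal E(v)=\mathcal M(v,v)=\tfrac12\sum m^1_{ij}(n)\|v^i-Z^nv^j\|^2.$$

Connectivity and balance give, respectively,

$$\|\Delta v^i\|^2+\|v^i-v^j\|^2\le C\mathcal E(v),\qquad|\mathcal M(g,G)|\le C\mathcal E(g)^{1/2}\|G\|.\tag{14}$$

Apply the given certificate with $g$ replaced by $g_\varepsilon=(1-\varepsilon)g+\varepsilon G$. After rearrangement, this shows that the weights $(m^1,\ \varepsilon m^1+(1-\varepsilon)m^2)$ satisfy, at $\ell$,

$$\mathcal Q\le\frac{\mathcal E(g_\varepsilon)}{\ell'}-\frac{\mathcal E(g)}\ell-\varepsilon\mathcal E(G)+\varepsilon\mathcal M(g,G)\le-c_0\mathcal E(g)-\varepsilon\mathcal E(G)+C\varepsilon^2\|G\|^2.$$

Here $c_0>0$ is independent of $\varepsilon$.

Consider also the weights $m^r_{ii}(1)=b_i$, with all other entries zero. Every pulse satisfies $\langle\bar G,\Delta w\rangle=-\frac12\|\bar G\|^2+\langle\bar G,\Delta\bar G\rangle$. By (14), the form belonging to these weights is therefore at most

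$$-\tfrac12\|\bar G\|^2+C\|G\|(\|\Delta G\|+\|\Delta g\|)\le-c_1\|G\|^2+C\big(\mathcal E(G)+\mathcal E(g)\big),$$

with $c_1>0$. Add $\varepsilon^{3/2}$ times these weights to the preceding ones, and divide by $1+\varepsilon^{3/2}$. For small $\varepsilon$, the result is a certificate with positive margin.

Along a cycle, the subgradient inequalities and balance make the time average of $\mathcal Q$ nonnegative. A positive margin then forces $G=0$, which is a contradiction. ∎

We now turn to actual runs on normalized problems. Write $d_k=x_k-x_{k-1}$, $\gamma_k=\|G_k^1\|$, $F_k=F(p_k^1)$ and $g_k^i=\nabla f(u_k^i)$. Also put

$$\tau_k=t_k/t_0,\qquad H_k=R^2+\sum_{l=1}^k\tau_l^2\gamma_l^2,\qquad z_k=x_k+(t_{k-1}-1)d_k.$$

In the next two lemmas, constants depend only on the scheme, $\ell$, $\kappa$ and the certificate. In particular, they do not depend on $t_0$. Since $I-T$ is Lipschitz, $\|G_k^i\|\le C\gamma_k\le C\|w_k\|$.

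**Lemma 10.** *For $k\ge1$,*

$$\tau_k^2\big(F_k+\|g_k^i\|^2+\|d_k\|^2\big)+\sum_{l=2}^k\tau_l^2\|g_l^1-g_{l-1}^1\|^2\le CH_k,\qquad\tau_k\|x_k\|\le C\sum_{l=1}^kH_l^{1/2}.$$

**Proof.** Lemma 3, applied between stages, gives $|F(p_k^i)-F_k|\le C\gamma_k^2$. Apply it also with $v=0$ and, for $k\ge2$, with $v=p_{k-1}^1$. Summing with weights $b_i$ gives

$$BF_k\le\langle\bar G_k,w_k\rangle+C\gamma_k^2,\tag{15}$$

$$B(F_k-F_{k-1})+\tfrac B{4\ell}\|g_k^1-g_{k-1}^1\|^2\le\theta_k\langle\bar G_k,d_k\rangle+C(\gamma_k^2+\gamma_{k-1}^2).$$

Since $z_{k+1}=z_k-t_k\bar G_k$,

$$\tfrac12\|z_{k+1}\|^2-\tfrac12\|z_k\|^2=\tfrac12t_k^2\|\bar G_k\|^2-t_k(t_k-1)\theta_k\langle\bar G_k,d_k\rangle-t_k\langle\bar G_k,w_k\rangle.\tag{16}$$

Consequently, $E_k=Bt_k^2F_k+\frac12\|z_{k+1}\|^2$ satisfies

$$E_k+\tfrac B{4\ell}t_k(t_k-1)\|g_k^1-g_{k-1}^1\|^2\le E_{k-1}+Ct_k^2(\gamma_k^2+\gamma_{k-1}^2),\tag{17}$$

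and $E_1\le Ct_0^2R^2$. This bounds $F_k$, $z_{k+1}$ and the sum of gradient differences. Moreover, $\|g_k^i\|^2\le C(F_k+\gamma_k^2)$, because $\|\nabla f\|^2\le2\ell f\le2\ell F$.

Finally,

$$x_{k+1}=(1-1/t_k)x_k+z_{k+1}/t_k.\tag{18}$$

Thus $\|x_k\|\le Ct_0H_k^{1/2}$, and $t_kd_{k+1}=z_{k+1}-x_k$ gives the bound on $d_k$. Summing $t_k\|x_{k+1}\|\le t_{k-1}\|x_k\|+\|z_{k+1}\|$ gives the last assertion. ∎

**Lemma 11.** *Suppose that a certificate with positive margin exists at $\ell$. There are $\varepsilon_0\in(0,\frac12)$ and $C$ with the following property. For $\rho=1-\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, if*

$$D:=R^2+\sum_{k\ge1}\rho^{2k}\tau_k^2\gamma_k^2$$

*is finite, then $D\le CR^2$.*

**Proof.** We turn the weighted run into a pulse and estimate its form $\mathcal Q$ from below.

*Step 1: weights and error terms.* Put $\nu_k=\rho^k\tau_k$ for $k\ge1$, $\nu_k=0$ for $k\le0$, and $\nu'=\Delta\nu$. Define

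$$\delta_k=\frac1k+\varepsilon,\qquad\eta=\sum_{k\ge1}\delta_k^2\rho^{2k}H_k,\qquad\Theta=\sqrt{D\eta}.$$

We have $\rho^{2k}H_k\le D$ and $\sum\rho^{2k}H_k\le D/\varepsilon$. Also $H_k\le C_kR^2$ for each fixed $k$. Hence, for every integer $K\ge1$,

$$R^2\le4\eta\le C\Theta\le CD,\qquad\eta\le C_KR^2+2(1/K+\varepsilon)D.\tag{19}$$

Let $\zeta_k=\nu_k\delta_k(\|d_k\|+\gamma_k+\|g_k^1\|+\delta_k\|x_k\|)$. Lemma 10 gives $\tau_k\|x_k\|\le CkH_k^{1/2}$. With Young's convolution inequality, it also gives $\|\nu x\|^2\le C\varepsilon^{-2}\sum\rho^{2k}H_k$. Therefore,

$$\sum\zeta_k^2\le C\eta,\qquad\sum\nu_k\gamma_k\zeta_k\le C\Theta,\qquad\|\nu v^{r,i}\|\,\|\nu q^{r,j}\|\le CD/\varepsilon^2.\tag{20}$$

Abel summation of the gradient differences in Lemma 10 yields

$$\|\Delta(\nu v^{r,i})\|^2+\|\nu v^{r,i}-\nu v^{r,j}\|^2\le CD.\tag{21}$$

Here we used the first of the following bounds, which hold for $k\ge1$ and $|n|\le1/\varepsilon$:

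$$|\nu_k'|\le C\delta_k\nu_k,\qquad|\nu_k-\nu_{k-n}-n\nu_k'|\le Cn^2\delta_k^2\nu_k.\tag{22}$$

For $|n|\le k/4$, the second bound follows by summing second differences and using (5). For $|n|>k/4$, it follows from $|n|\delta_k>1/4$ and $\nu_{k-n}\le C(1+|n|/k)\nu_k$.

*Step 2: convexity.* Fix $r$ and suppress it. Put

$$P_k^i=\varphi_r(q_k^i)\ge0,\qquad N_k^i=\varphi_r^*(v_k^i)=\langle v_k^i,q_k^i\rangle-P_k^i\ge0,$$

where $\varphi_r^*$ is the convex conjugate. Define

$$\hat Q_{ij}(n)=\langle\nu v^i,\nu q^i-Z^n(\nu q^j)\rangle,\qquad\psi_i=\sum_k\nu_k^2P_k^i,\qquad\Lambda_i=\sum_k\nu_k\nu_k'(N_k^i-P_k^i).$$

The Fenchel–Young inequality gives

$$\hat Q_{ij}(n)+\psi_j-\psi_i\ge\sum_k\nu_k(\nu_k-\nu_{k-n})N_k^i+\sum_k\nu_k(\nu_k-\nu_{k+n})P_k^j.$$

From (6),

$$\sum_{r}(P_k^{r,i}+N_k^{r,i})=\langle G_k^i,u_k^i\rangle-\|g_k^i\|^2/\ell+\langle g_k^i-G_k^i,G_k^i\rangle.\tag{23}$$

By (20), it follows that $\sum_k\nu_k^2\delta_k^2(P_k^i+N_k^i)\le C\Theta$. The subgradient inequalities also give $|P_k^i-P_k^j|\le C\gamma_k(\gamma_k+\|g_k^1\|)$. Using (22), we obtain

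$$\hat Q_{ij}(n)+\psi_j-\psi_i\ge n\Lambda_i-Cn^2\Theta\qquad(|n|\le1/\varepsilon).\tag{24}$$

For $|n|>1/\varepsilon$, the same inequality holds with $D$ in place of $\Theta$. Indeed, $|\hat Q_{ij}(n)|+\psi_i\le CD/\varepsilon^2$ by (20), and $|\Lambda_i|\le C\Theta/\varepsilon$ because $\delta_k\ge\varepsilon$.

By (23) and Lemma 1,

$$\sum_r(N_k^{r,i}-P_k^{r,i})=\langle G_k^i,w_k\rangle-2F_k+O\big(\gamma_k(\gamma_k+\|g_k^1\|)\big).$$

Now sum (24) against the certificate and use (9). This gives

$$\sum m^r_{ij}(n)\hat Q^r_{ij}(n)\ge\sum_k\nu_k\nu_k'\big(\langle\bar G_k,w_k\rangle-2BF_k\big)-C\Theta-o(1)D,\tag{25}$$

where $o(1)=C\sum_{|n|>1/\varepsilon}n^2m^r_{ij}(n)$ tends to zero with $\varepsilon$.

*Step 3: correction to a pulse.* Let $X=\nu x$, and put

$$y_k=\nu_k(1-\theta_k)d_k+\nu_k'x_{k-1},\qquad Be_k=y_k-\nu_{k+1}'x_{k+1},$$

with $y_k=0$ for $k\le0$. Direct substitution gives

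$$2X-ZX=\nu w+y,\qquad(2I-Z-Z^{-1})X=\nu\bar G+Be.$$

By (20) and (22), $\|e\|^2+\|\Delta y\|^2\le C\eta$.

Thus $(X,\ \nu G^i+e,\ \nu g^i)$ is a pulse. Its slopes are $\nu v^{r,i}+(r-1)e$. Its points are $\tilde q^{r,i}=\nu q^{r,i}+y-c_i^re$, where $c_i^r=r-1+\sum_ja_{ij}$. Suppressing $r$ again, we have

$$Q_{ij}(n)-\hat Q_{ij}(n)=(r-1)\langle e,\tilde q^i-Z^n\tilde q^j\rangle+\langle\nu v^i,y-Z^ny\rangle-\langle\nu v^i,c_ie-c_jZ^ne\rangle.$$

We have $\|\Delta^2X\|+\|\tilde q^{2,i}-X-\Delta X\|\le C\sqrt D$. By Lemma 4 and (21), up to errors of size $C(1+n^2)\Theta$, the three terms are

$$(r-1)n\langle e,\Delta X\rangle,\qquad n\langle\nu v^i,\Delta y\rangle,\qquad c_j\langle\nu v^j,e\rangle-c_i\langle\nu v^i,e\rangle.$$

When summed against the certificate, the third term cancels. The second gives $\langle\nu\bar G,\Delta y\rangle=O(\Theta)$. The first gives

$$\begin{aligned}B\langle e,\Delta X\rangle&=\tfrac12\|\nu\bar G+Be\|^2-\langle\nu\bar G,\Delta X\rangle\\&=\sum_k\Big[\nu_k^2\big(\tfrac12\|\bar G_k\|^2-\theta_k\langle\bar G_k,d_k\rangle\big)-\nu_k\nu_k'\langle\bar G_k,w_k\rangle\Big]+O(\Theta).\end{aligned}$$

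In the last line we used $(\Delta X)_k=\nu_k\theta_kd_k+\nu_k'w_k+O(\zeta_k)$. Together with (25), this yields

$$\mathcal Q\ge\sum_k\Big[\nu_k^2\big(\tfrac12\|\bar G_k\|^2-\theta_k\langle\bar G_k,d_k\rangle\big)-2B\nu_k\nu_k'F_k\Big]-C\Theta-o(1)D.\tag{26}$$

*Step 4: the sign of the remaining sum.* For $k\ge2$, condition (5) gives $2\nu_k\nu_k'\le\nu_k^2(t_k+1)/t_k^2$. By (15) and (16), the $k$th term in (26) is at least

$$\frac{\rho^{2k}}{2t_0^2}\big(\|z_{k+1}\|^2-\|z_k\|^2\big)-\frac{B\nu_k^2F_k}{t_k^2}-C\nu_k\gamma_k\zeta_k.$$

For $k=1$, there is an additional error of at most $CR^2$. The first parts sum to at least $-\|z_1\|^2/(2t_0^2)\ge-CR^2$. The other parts sum to at least $-C\Theta$.

On the other hand, (10) gives $\mathcal Q\le-\mu\|\nu G^1+e\|^2\le-\mu D+C\Theta$. Hence

$$\mu D\le C\sqrt{D\eta}+o(1)D.$$

For small $\varepsilon$, this implies $D\le C\eta$. Choosing $K$ large and $\varepsilon_0$ small in (19) completes the proof. ∎

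**Proof of Theorem 5.** Let $\ell>\ell_*$. There is a cycle at a smaller value, so Lemma 9 excludes a certificate at $\ell$. Lemmas 8 and 7 give (ii).

Now let $\ell<\ell'<\ell_*$. There is no cycle at $\ell'$. Lemmas 7–9 give a certificate with positive margin at $\ell$. It remains to remove the finiteness assumption in Lemma 11.

Fix a normalized problem. For $\alpha\in[0,1]$, put

$$T_\alpha=\big((1-\alpha)I+\alpha\,prox_h\big)(I-\alpha\nabla f).$$

Convex combinations of proximity operators are proximity operators [19]. So each $T_\alpha$ belongs to a normalized problem with constant $\ell$.

Let $R_n=\|x_n\|+\|x_{n+1}\|$. Let $\Gamma_n(\alpha)$ be the supremum of $R_n/R_0$ over all nonzero starting pairs and all sequences satisfying (5) with the given $\kappa$. Tails of such sequences again satisfy (5), so $\Gamma_n$ is submultiplicative. It is continuous in $\alpha$, since the $T_\alpha$ are uniformly Lipschitz and $\|T_\alpha u-T_{\alpha'}u\|\le C|\alpha-\alpha'|\|u\|$. Put

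$$\lambda(\alpha)=\inf_n\Gamma_n(\alpha)^{1/n}=\lim_n\Gamma_n(\alpha)^{1/n}.$$

Suppose that $1<\lambda<(1-\varepsilon_0)^{-1}$. Apply Lemma 11 with $\rho\uparrow1/\lambda$. Using $\|d_{k+1}\|\le\|d_k\|+C\gamma_k$ and Young's inequality, we obtain $\sum_n\lambda^{-2n}R_n^2\le C'R_0^2$ for all runs. As in Datko's argument [20], applying this also to tails gives

$$n\lambda^{-2n}R_n^2\le C'\sum_{k\le n}\lambda^{-2k}R_k^2\le C'^2R_0^2.$$

This contradicts $\Gamma_n\ge\lambda^n$. Hence either $\lambda\ge(1-\varepsilon_0)^{-1}$ or $\lambda\le1$.

If $\lambda\le1$, Lemma 11 with $\rho\uparrow1$ gives

$$\sum_k\tau_k^2\gamma_k^2\le CR^2.\tag{27}$$

Then $\Gamma_n\le C_1n^2$, with $C_1$ independent of $\alpha$. Fix $n$ such that $C_1n^2<(1-\varepsilon_0)^{-n}$. The continuous function $\Gamma_n(\alpha)$ takes no value strictly between these two numbers. Since $T_0=I$, we have $\lambda(0)\le1$. It follows that $\lambda(1)\le1$, so (27) holds for the given problem. Lemma 10 now gives the estimates in (i).

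Weak convergence follows by the argument of [6,7]. By (17) and (27), the energy $E_k$ converges, whichever solution is taken as the origin. Subtracting the energies for two solutions $a,a'$ shows that $\langle z_k,a-a'\rangle$ converges. By (18) and $\sum1/t_k=\infty$, so does $\langle x_k,a-a'\rangle$.

The sequence $\{x_k\}$ is bounded. Its weak cluster points lie in $\Omega$, because $p_k^1-x_k\to0$ and $F_k\to0$. Taking two cluster points as $a$ and $a'$ shows that they coincide. ∎

## 4. Applications

### 4.1. Schemes That Are Accelerated

Each point $u$ of a Mann–Ishikawa scheme has a random *depth* $N(u)$. We set $N(w)=0$ and $N(Tu)=N(u)+1$. The law of the depth of a convex combination is the corresponding mixture of laws.

**Theorem 12.** *We have $\ell_*\ge1$, so that Theorem 5(i) applies whenever $cL<1$, in each of the following cases.*

*(a) $S=T\circ U$, where $U$ is a Mann–Ishikawa scheme whose depth has variance at most its mean.*

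*(b) $S$ is the scheme (2), with any constant weights $\lambda,\sigma,\beta\in[0,1]$.*

**Proof.** Let $\ell<1$. Define $V(w)=0$ and $V(Tu)=V(u)+F(Tu)$. For a convex combination $u=\sum\alpha_ju_j$, define

$$V(u)=\sum\alpha_j\big(V(u_j)+\tfrac12\|u_j-u\|^2\big).$$

Lemma 3 and the variance identity give, by induction,

$$V(Sw)+\tfrac12\|Sw-v\|^2+\tfrac{1-\ell}2\sum_ib_i\|G^i\|^2\le BF(v)+\tfrac12\|w-v\|^2.$$

It suffices to prove that

$$V(Sw)\ge BF(Sw).\tag{28}$$

Indeed, we can then take $w=2x_k-x_{k-1}$ and $v=x_k$, and sum over a period. This excludes cycles.

(a) Let $m$ and $\varsigma$ be the mean and variance of $N(u)$. We claim that every continuous affine minorant $l$ of $F$, with slope $\xi$, satisfies

$$V(u)\ge m\,l(u)-\tfrac\varsigma2\|\xi\|^2.\tag{29}$$

This holds at $w$. It passes to convex combinations by the law of total variance and the inequality

$$(m_j-m)\langle\xi,u_j-u\rangle+\tfrac12\|u_j-u\|^2\ge-\tfrac12(m_j-m)^2\|\xi\|^2.$$

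For the passage from $u$ to $Tu$, put $G=u-Tu$. By Lemma 3,

$$l_u(v)=F(Tu)+\langle G,v-u\rangle+\tfrac12\|G\|^2$$

is a minorant of $F$. If $\varsigma\le m$, inserting $l_u$ in (29) gives $V(Tu)\ge(m+1)F(Tu)$. If $\varsigma>m$, insert $(1-m/\varsigma)l+(m/\varsigma)l_u$. The terms containing $G$ cancel, and we get $V(u)\ge m\,l(Tu)-\frac\varsigma2\|\xi\|^2$.

In both cases, (29) holds at $Tu$. The first case, with $u=Uw$, is (28).

(b) Let $p^1=Tw$, $p^2=Tz$, $p^3=Ty$ and $F_i=F(p^i)$. Here

$$b_3=1-\beta,\qquad b_2=\beta+(1-\beta)\sigma,\qquad b_1=1-b_2+\lambda b_2,$$

and $V(Sw)\ge\sum b_iF_i+\frac12b_2\lambda(1-\lambda)\|G^1\|^2$. We also have $F(Sw)\le\beta F_2+(1-\beta)F_3$ and $F_3\le F(y)\le(1-\sigma)F_1+\sigma F_2$. Therefore,

$$V(Sw)-BF(Sw)\ge\tfrac12b_2\lambda(1-\lambda)\|G^1\|^2-\big[\lambda b_2^2+\beta(1-b_2)\big](F_2-F_1).$$

The bracket lies in $[0,b_2]$, so it remains to bound $F_2-F_1$.

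Put $\delta=p^2-p^1$ and

$$\xi=(I-\nabla f)z-(I-\nabla f)p^2\in\partial F(p^2).$$

Firm nonexpansiveness of $I-\nabla f$ gives $\|\xi-G^2/2\|\le\|G^2\|/2$. Since $G^2=(1-\lambda)G^1-\delta$,

$$F_2-F_1\le\langle\xi,\delta\rangle\le\tfrac{1-\lambda}2\big(\langle G^1,\delta\rangle+\|G^1\|\|\delta\|\big).$$

The operator $T$ is $2/3$-averaged [18], so $\|\delta+\lambda G^1/3\|\le\frac23\lambda\|G^1\|$. Equivalently,

$$\lambda\langle G^1,\delta\rangle\le\tfrac12\lambda^2\|G^1\|^2-\tfrac32\|\delta\|^2.$$

Adding $\lambda\|G^1\|\|\delta\|\le\frac16\lambda^2\|G^1\|^2+\frac32\|\delta\|^2$, we get

$$F_2-F_1\le\tfrac13\lambda(1-\lambda)\|G^1\|^2.$$

This proves (28). ∎

Case (a) includes any finite composition of Mann steps followed by $T$, because the depth of $U$ is then a sum of independent Bernoulli variables. One example is the Picard–Mann hybrid $T((1-\beta)I+\beta T)$.

### 4.2. Schemes That Can Diverge at Every Step Size

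**Theorem 13.** *Let $S$ be admissible with $s\ge2$. For all sufficiently small $\lambda>0$, the scheme $(1-\lambda)I+\lambda S$ has $\ell_*=0$.*

**Proof.** The relaxed scheme has coefficients $(A,\lambda b)$, and it is admissible for small $\lambda$.

Take $G^1,\dots,G^s$ from Lemma 6(b), and put $y=-(I+A)G$. The pairs $(y^i,G^i)$ satisfy (3) strictly. Since $a_{21}\ne0$, the vector $\xi=\sum_ib_ia_{i1}G^i$ is nonzero.

Replace $G^1$ by $G^1+\mathrm i\varepsilon\xi$, with $\varepsilon$ small, and recompute $y$. Strictness persists for the real inner product of $\mathbb C^s$, and now

$$J:=\operatorname{Im}\sum_ib_i\langle G^i,y^i\rangle\ne0.$$

Here the complex inner product is antilinear in its first argument. These choices do not depend on $\lambda$.

Suppose that the relaxed scheme has $\ell_*>0$. Lemmas 7 and 8 give a certificate. The weights $m=m^2/\lambda$ are balanced, have first moments $b_i$, and have second moment at most $4B$. Apply the averaged form of (10) at frequency $\omega$, with $g=0$ and $x=\lambda\bar G/(2-2\cos\omega)$. We obtain

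$$\operatorname{Re}\sum m_{ij}(n)\big\langle G^i,\ (1-e^{-\mathrm in\omega})(2-e^{-\mathrm i\omega})x+y^i-e^{-\mathrm in\omega}y^j\big\rangle\le0.$$

The contribution of $x$ is $O(\omega^2\|x\|)=O(\lambda)$, because its leading term $\mathrm i\omega\langle\bar G,x\rangle$ is imaginary.

Let $\bar m=\sum_{i\ne j,n}m_{ij}(n)$. By strictness, balance and the Cauchy–Schwarz inequality, the contribution of $y$ is at least

$$c_0\bar m-\omega J-C|\omega|\sqrt{\bar m}-C\omega^2\ge-\omega J-C\omega^2,$$

where $c_0>0$. Taking $\omega=\pm\sqrt\lambda$ gives $|J|\le C\sqrt\lambda$, which is false for small $\lambda$. ∎

For example, fix $\beta\in(0,1]$ and consider the Ishikawa scheme

$$Sw=(1-\lambda)w+\lambda T\big((1-\beta)w+\beta Tw\big).$$

For $\lambda=1$, it is accelerated whenever $cL<1$. For small $\lambda$ and every $c>0$, it diverges exponentially on some problem. Reducing the step size cannot prevent this.

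## 5. Conclusions

For constant-weight Mann–Ishikawa forward–backward schemes, one number separates Nesterov's rate from exponential divergence. It is determined by the cycles of the method with momentum one. To prove acceleration below a given step size, it is therefore enough to exclude such cycles. In particular, the three-stage scheme of [10], with constant weights and without viscosity, needs no truncation of its momentum when $cL<1$.

The constant in Theorem 5(i) is not explicit, and the theorem does not cover $cL=\ell_*$. Variable weights, and strong convergence in the presence of a viscosity term, are not treated here.
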